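# A Sharp Threshold for Sign Hacking with Dependent Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst who adds one covariate from a large pool to a linear regression can change the signs of the coefficients of interest. Hu and Yang (2026) proved that any sign pattern can be made significant in this way when the sample is fixed and the number of independent candidates tends to infinity. We determine which patterns a given finite pool delivers. Each pattern has an explicit critical correlation, computed from the baseline regression. The pattern is attainable when the expected maximum spurious correlation of the pool lies above this value, and unattainable when it lies below, outside a window of order $\sqrt{q/n}$ for $q$ coefficients and $n$ observations. This order is optimal. The result holds for all patterns simultaneously and allows arbitrary dependence within the pool. It assumes that the pool is independent of the data and that one of the two is rotation invariant. A second criterion covers Gaussian pools that are related to the data, with any number of added variables.

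## 1 Introduction

### 1.1 Why the joint sign pattern matters

Empirical claims often concern several signs at once: one exposure is said to be harmful and another protective. Such a claim carries little weight if a search through irrelevant controls could have produced it. A reader therefore needs to know which sign patterns were within reach of the variables available to the analyst.

### 1.2 Reversal conditions for a given covariate

Conditions for reversing one coefficient go back to Leamer (1975) and Visco (1978). Knaeble and Dutter (2017) identify the reversal region as an elliptical cone. They also find the smallest coefficient of determination, $2|r|/(1+|r|)$, that can overturn a partial correlation $r$. Cinelli and Hazlett (2020) express the changes in an estimate and its standard error through partial $R^2$ values. Tsao, Perry and Cinelli (2024) deduce the largest $t$-statistic that covariates of bounded strength can produce, and note that this bound may be loose for a particular collection of covariates.

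These results say how strong a covariate must be. They do not say whether a pool contains a covariate that is strong enough and also points in the required direction.

### 1.3 Difficulties with large and dependent pools

Elliott, Kudrin and Wüthrich (2022) and Lu and Ding (2025) study the selection of controls to lower a single $p$-value. Hu and Yang (2026) treat joint sign patterns, under the name SHAVE (*Sign Hacking with Auxiliary Variable Exploration*). They construct a set of positive measure whose members deliver a prescribed significant pattern, and conclude that a growing pool eventually meets this set. Their Theorems 2.1, 3.1 and 3.2 leave three matters open.

1. **Size.** They give no estimate of the required pool and no converse.
2. **Dependence.** They use a growing subset of conditionally independent candidates with densities bounded below. This excludes pools of dummies and pools of indices built from a few items.
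3. **Dimension.** Both $n$ and $q$ are fixed.

Hu and Yang also ask for the full joint sign change region and for the role of correlation among the regressors.

### 1.4 A threshold for sign hacking

We show that one number summarizes what an irrelevant pool can do. It is the maximum spurious correlation, studied by Fan, Shao and Zhou (2018) and Zhang (2017) as a benchmark for goodness of fit. Although this number refers to a single direction, it decides which of the $2^q$ sign patterns can be made significant (Theorem 3.1). The transition window has optimal order (Proposition 3.1). Under the assumption of Hu and Yang, the theorem gives the sharp exponential size of a sufficient pool (Corollary 3.1.1). Theorem 3.2 treats relevant candidates and arbitrary families of control sets.

Section 2 describes the sign change region, and Section 3 states the threshold theorems. Section 4 evaluates the threshold in a published simulation design, Section 5 gives a bound for auditing a reported reversal, and Section 6 concludes. Proofs are in the Appendix.

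**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $M_X$ for the projection onto the orthogonal complement of the columns of $X$. A *frame* is a matrix with orthonormal columns, and a *Haar frame* is a uniformly distributed one. The Gaussian width of a finite set $\mathcal T$ is $w(\mathcal T)=E\max_{v\in\mathcal T}\langle g,v\rangle$, with $g$ standard normal. The standard Gaussian measure is $\gamma$.

## 2 The geometry of joint sign changes

Let $X\in\mathbb R^{n\times q}$ have full rank, with $\nu=n-q-1\ge1$. The baseline and augmented least squares fits are
$$Y=X\hat\beta+\hat e,\qquad Y=X\hat\alpha+V\hat\alpha_V+\hat e_V,$$
where $\hat e\neq0$. Let $T_1,\dots,T_q,T_V$ be the classical $t$-statistics of the augmented fit. Fix a critical value $\tau\ge0$. We say that $V$ **delivers** $s\in\{-1,1\}^q$ if
$$s_jT_j>\tau\ \text{ for all } j,\qquad |T_V|>\tau .$$

Put
$$Q=(X'X)^{1/2},\qquad \theta=\frac{Q\hat\beta}{\|\hat e\|},\qquad U=\Big(\frac{\hat e}{\|\hat e\|},\,-XQ^{-1}\Big).$$
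Let $\ell_j$ be the $j$th column of $Q^{-1}$, scaled to unit length. The baseline $t$-statistics are $\sqrt{n-q}\,\langle\ell_j,\theta\rangle$, and $\Gamma=(\langle\ell_j,\ell_k\rangle)$ is the usual correlation matrix of $\hat\beta$. The frame $U$ spans the columns of $(X,Y)$. Thus $R(v)=\|U'v\|$ is the multiple correlation of a unit vector $v$ with the data.

The distance from the baseline estimate to the pattern $s$ is
$$D_s=\operatorname{dist}(\theta,\mathcal C_s),\qquad \mathcal C_s=\{\vartheta:\ s_j\langle\ell_j,\vartheta\rangle\ge\tau/\sqrt\nu\ \text{ for all }j\}.$$
It is computed by a quadratic program. For $\tau=0$, $D_s^2$ is the relative increase in the residual sum of squares caused by imposing the signs $s$. Define the **critical correlation** $R_s\ge0$ by
$$R_s^2=\frac{2D_s}{D_s+\sqrt{1+D_s^2}}=1-e^{-2\operatorname{arsinh}D_s}.\tag{2.1}$$
Equivalently, $F(R_s)=D_s$, where $F(\rho)=\rho^2/(2\sqrt{1-\rho^2})$.

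**Theorem 2.1.** *Let $V=v$ be a unit vector outside the span of $(X,Y)$. Write $U'v=(b,a)\in\mathbb R\times\mathbb R^q$ and $\omega=1-R(v)^2$.*

*(i) The augmented fit satisfies*
$$\frac{Q\hat\alpha}{\|\hat e\|}=\theta+\delta,\qquad T_j=\frac{\sqrt\nu\,\langle\ell_j,\theta+\delta\rangle}{f_j},\qquad T_V=\frac{\sqrt\nu\,b}{\sqrt\omega},$$
*where*
$$\delta=\frac{ba}{1-\|a\|^2},\qquad f_j^2=\frac{\omega}{1-\|a\|^2}\Big(1+\frac{\langle\ell_j,a\rangle^2}{1-\|a\|^2}\Big)\in[\omega,1/\omega].$$

*(ii) For $0<\rho<1$, the shifts $\delta$ produced by vectors with $R(v)\le\rho$ form the closed ball of radius $F(\rho)$. Each can be produced with $b=b_\rho:=\rho\sqrt{(1-\rho^2)/(2-\rho^2)}$.*

*(iii) For $\tau=0$, the infimum of $R(v)$ over the vectors that deliver $s$ is $R_s$.*

**Remark 2.1.** Part (i) is a vector form of the omitted variable formulas in Cinelli and Hazlett (2020), and it describes the delivering set exactly. That set is open. It is also nonempty, as one sees by fixing a suitable $\delta$ and letting $\omega\to0$. This recovers the positive measure statements of Hu and Yang. For $q=1$ and $\tau=0$, (2.1) is the constant of Knaeble and Dutter.

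## 3 The threshold for SHAVE

Let $X_A=(V_1,\dots,V_p)$ be a pool of nonzero columns. Its **expected maximum spurious correlation** is
$$\bar R=E_u\max_{k\le p}\frac{|\langle u,V_k\rangle|}{\|V_k\|},$$
where $u$ is uniform on the unit sphere and the pool is held fixed. It can be simulated without access to $Y$ or $X$.

**Assumption 1 (Irrelevant pool).** $X_A$ is independent of $(X,Y)$, and at least one of these two matrices has a law invariant under left multiplication by orthogonal matrices.

The assumption covers two main cases:

- The data are arbitrary, and the pool has independent $N(0,\Sigma)$ rows for any $\Sigma$.
- The pool is arbitrary, possibly discrete or deterministic, and the data have i.i.d. centered Gaussian rows.

An intercept or other fixed controls can be partialled out first, with the assumption imposed on their orthogonal complement. Probabilities under Assumption 1 are conditional on the Gram matrices of $(X,Y)$ and of $X_A$, which determine $\Gamma$, $R_s$ and $\bar R$.

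**Theorem 3.1.** *For every $A\ge1$ there is a constant $C=C(A)$ with the following property. Suppose Assumption 1 holds, $\tau\le A$, and $\Gamma$ has condition number at most $A$. For $x\ge0$ put*
$$\Delta=C\,\frac{\sqrt q+x}{\sqrt n}.$$
*With probability at least $1-3e^{-x^2}$, simultaneously for all patterns $s$ with $D_s\le A$:*

*(i) if $\bar R\ge R_s+\Delta$, some variable in the pool delivers $s$;*

*(ii) if $\bar R\le R_s-\Delta$, no variable in the pool delivers $s$.*

**Remark 3.1.** The constant does not depend on $n$, $q$, $p$ or the dependence within the pool. Since $R_s^2\asymp D_s$, the window is negligible relative to $R_s$ whenever $nD_s/q\to\infty$. If a fixed fraction of the $t$-statistics must each move by a fixed amount, then $D_s\gtrsim\sqrt{q/n}$. In that case the threshold is sharp for every $q=o(n)$.

**Remark 3.2.** The difficult half is (i). The Dvoretzky–Milman theorem (see Gordon, 1988) shows that the *convex hull* of the projected pool is close to a ball of radius $\bar R$. Here an actual member of the pool must satisfy all $q$ inequalities. The candidate that goes farthest in the best direction has random errors in the other directions, and for large $q$ these can spoil some of the signs. Appendix A removes these errors by successive corrections.

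No other choice of threshold for $\bar R$ can give a window of smaller order.

**Proposition 3.1.** *Let $X'X=I_q$, $X'Y=0$ and $\tau=0$. Let $q\to\infty$ with $q\le n/2$, and fix a pattern $s$ for each $q$. There are two pools with i.i.d. centered Gaussian rows such that, with probability tending to one, the first has $\bar R\ge0.95\sqrt{q/n}$ and fails to deliver $s$, while the second has $\bar R\le0.8\sqrt{q/n}$ and delivers $s$.*

Assumption 1 and the assumption of Hu and Yang are not nested. Theorem 3.1 nevertheless applies in their setting.

**Corollary 3.1.1.** *Let $n\to\infty$ with $\tau$, $D_s$ and the condition number of $\Gamma$ bounded, and with $nD_s/q\to\infty$. Put $H_s=n\operatorname{arsinh}D_s$ and fix $\epsilon\in(0,1)$.*

*(i) Suppose that, given $(X,Y)$, some $p_1$ columns are independent and their directions have densities at least $c_0$ with respect to the uniform distribution on the sphere. If $\log(c_0p_1)\ge(1+\epsilon)H_s$, the pool delivers $s$ with probability tending to one.*

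*(ii) If Assumption 1 holds and $\log p\le(1-\epsilon)H_s$, the pool delivers $s$ with probability tending to zero.*

For dependent pools, the count $p$ can be misleading.

**Example 1 (Correlated measurements).** Let the rows of the pool be independent copies of $Z\sim N(0,\Sigma)$, with unit variances, and put $w_\Sigma=E\max_k|Z_k|$. Suppose $1\ll w_\Sigma\ll\sqrt n$. All column norms are then $\sqrt n+O_P(w_\Sigma)$, uniformly (Gordon, 1988), so concentration gives $\sqrt n\bar R\sim w_\Sigma$. For $q/n\ll D_s\ll1$, the threshold is $w_\Sigma^2\sim2nD_s$.

**Example 2 (Sum scores and dummies).** Take Gaussian data, $k$ orthonormal items, and the pool of all sums of these items with weights $\pm1$. Then $\bar R=\sqrt k\,E|u_1|\sim\sqrt{2k/(\pi n)}$, and the threshold is $k\sim\pi nR_s^2/2$. Moving one $t$-statistic by a fixed amount $t$ therefore takes about $\pi t\sqrt n$ items. Taking the $n$ coordinate vectors as items gives the pool of all $\pm1$ variables. Asymptotically, it reverses a correlation $r$ if $|r|<1/(\pi-1)$ and cannot do so if $|r|>1/(\pi-1)$.

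We now allow the candidates to be related to the data, and the analyst to add several of them.

**Assumption 2 (Gaussian pool with arbitrary mean).** Given $(X,Y)$, we have $X_A=\mu+\mathcal E$, where $\mathcal E$ has independent $N(0,\Sigma)$ rows. Both $\mu\in\mathbb R^{n\times p}$ and $\Sigma$ may be arbitrary functions of $(X,Y)$.

This includes every model with i.i.d. jointly Gaussian rows. Let $\mathcal S$ be any fixed family of sets $S\subseteq\{1,\dots,p\}$ for which $(X,V_S)$ has full column rank almost surely. In the regression on $(X,V_S)$, let $\hat\alpha_S$ be the coefficient of $X$. Let $g_S\in\mathbb R^p$ be the coefficient of $V_S$, padded with zeros and divided by $\|\hat e\|$. Define
$$o_S=\theta-Q^{-1}X'\mu g_S,\qquad \sigma^2=\max_{S}g_S'\Sigma g_S,\qquad M=\max_{S}\|o_S-\theta\|.$$
With $\tau=0$ and an independent $Z\sim N(0,\Sigma)$, put
$$\Lambda_s=E_Z\max_{S\in\mathcal S}\big\{Z'g_S-\operatorname{dist}(o_S,\mathcal C_s)\big\}.$$
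All these quantities are determined by $(X,Y,M_XX_A)$.

**Theorem 3.2.** *Suppose Assumption 2 holds, $\sigma>0$, and $\Gamma$ has condition number at most $A$. There is $C=C(A)$ such that, given $(X,Y,M_XX_A)$, with probability at least $1-2e^{-x^2}$ and simultaneously for all $s$:*

*(i) if $\Lambda_s\ge C\sigma\big(\sqrt{q\log(2+M/\sigma)}+x\big)$, then $\operatorname{sgn}\hat\alpha_S=s$ for some $S\in\mathcal S$;*

*(ii) if $\Lambda_s\le-C\sigma(\sqrt q+x)$, there is no such $S$.*

**Remark 3.3.** The point $o_S$ accounts for the systematic effect of the controls, and the Gaussian maximum accounts for the search. Since $\|M_XX_Ag_S\|\le1$, we have $\sigma=O(n^{-1/2})$ whenever $\|M_XX_Ag\|^2\gtrsim ng'\Sigma g$ for all $g$ supported on a member of $\mathcal S$. Theorem 3.2 concerns signs only, not significance.

## 4 Numerical examples

Hu and Yang simulate two regressors with unit variances, correlation $\varrho$, common coefficient $\beta_1$ and error variance $0.5$. They seek the pattern $(-,+)$ in an independent Gaussian pool. They observe that correlation makes hacking easier, although it shrinks their sufficient set.

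The critical correlation explains this. At the population values, with $\tau=0$,
$$D_s=\beta_1\sqrt{2(1-\varrho^2)},$$
which decreases in $\varrho$. Table 1 compares the resulting critical pool size $e^{H_s}$ with their reported results.

**Table 1.** Critical pool sizes for $n=100$. The last column is from Table 2 of Hu and Yang (2026).

| $\beta_1$ | $\varrho$ | $D_s$ | $\log_{10}e^{H_s}$ | Found among $10^8$ candidates |
|---|---|---|---|---|
| 0.2 | 0.9 | 0.123 | 5.3 | 75.9% |
| 0.2 | 0.5 | 0.245 | 10.5 | 28.6% |
| 0.2 | 0.1 | 0.281 | 12.1 | 17.3% |
| 0.5 | 0.9 | 0.308 | 13.2 | 11.0% |
| 0.5 | 0.5 | 0.612 | 25.2 | 0.0% |
| 0.5 | 0.1 | 0.704 | 28.5 | 0.0% |

The threshold ranks the designs in the observed order. The frequencies change gradually, as expected, because they average over samples and $D_s$ varies from sample to sample.

## 5 Auditing a reported reversal

The constants in Section 3 are too large for numerical use. The following bound has no unspecified constant and needs no condition on $\Gamma$ or $q$.

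**Proposition 5.1.** *Suppose Assumption 1 holds, $\tau=0$ and $D_s>0$. Put $t_s=\sqrt\nu\,R_s/\sqrt{1-R_s^2}$. Then*
$$P(\text{the pool delivers }s)\le P\Big(\max_{k\le p}|T_{V_k}|\ge t_s\Big)\le p\,P(|t_\nu|\ge t_s),$$
*where $t_\nu$ has Student's distribution with $\nu$ degrees of freedom.*

The last expression requires only the baseline regression and a bound on $p$. If it is small for a prespecified pattern, a search among irrelevant variables is an unlikely explanation of that pattern.

## 6 Conclusion

For an irrelevant pool, SHAVE is decided by comparing two numbers: $\bar R$, which depends only on the pool, and $R_s$, which depends only on the baseline regression. The comparison is accurate to the optimal order $\sqrt{q/n}$, for all patterns at once. The two-sided results rely on rotation invariance or Gaussian noise. We have not obtained a criterion when both the data and the pool are non-Gaussian, or a significance version of Theorem 3.2.

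# Appendix

Appendix A proves the projection estimate behind the existence statements. Appendix B proves the results of the main text. We use the following known facts, in which $g$ and $G\in\mathbb R^{d\times n}$ have independent standard normal entries.

**(F1)** If $f$ is $L$-Lipschitz, then $Ee^{t(f(g)-Ef(g))}\le e^{t^2L^2/2}$ for all $t$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.5).

**(F2)** For a closed set $K$, $E\exp(\operatorname{dist}(g,K)^2/4)\le1/\gamma(K)$ (Maurey, 1991).

**(F3)** The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák, 1967).

**(F4)** For $d\le n$, the least singular value of $G$ is at least $\sqrt n-\sqrt d-\sqrt2x$ with probability at least $1-e^{-x^2}$ (Davidson and Szarek, 2001, Theorem II.13).

**(F5)** For finitely many vectors $v$ of norm at most $\sigma$, and real numbers $d_v$,
$$E\max_v(\|Gv\|-d_v)\le E\max_v(\langle g,v\rangle-d_v)+\sigma\sqrt d.$$
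This follows from the Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3). Indeed, for unit vectors $u_1,u_2$,
$$E(u_1'Gv_1-u_2'Gv_2)^2=\|v_1-v_2\|^2+\langle v_1,v_2\rangle\|u_1-u_2\|^2\le\|v_1-v_2\|^2+\sigma^2\|u_1-u_2\|^2.$$

## A Locating a member of the projected pool

**Proposition A.1.** *There is an absolute constant $C$ with the following property. Let $\mathcal T$ be a finite subset of the unit ball of $\mathbb R^n$, let $\ell_1,\dots,\ell_d$ be unit vectors in $\mathbb R^d$, and let $U$ be an $n\times d$ Haar frame. Suppose $c\in\mathbb R^d$ and $x\ge0$ satisfy*
$$\|c\|\le w(\mathcal T)-C(\sqrt d+x).$$
*Then, with probability at least $1-e^{-x^2}$, some $v\in\mathcal T$ satisfies*
$$|\langle\ell_j,\sqrt n\,U'v-c\rangle|\le1\quad\text{for all }j.$$
*The same holds with $G$ in place of $\sqrt n\,U'$.*

We reveal $U$ in pieces of geometrically decreasing size. Each piece is used to select a subset of $\mathcal T$ on which the previous error is cancelled. Successive correction of this kind appears in feedback coding (Schalkwijk and Kailath, 1966) and in the multistage algorithm of Kim and Roche (1998). The packing argument in Step 1 is adapted from the proof of the dual Sudakov inequality in Ledoux and Talagrand (1991).

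For $\beta>0$, put $m_{\mathcal T}(g)=\max_{v\in\mathcal T}\langle g,v\rangle$ and $\Psi(\mathcal T)=\log Ee^{\beta m_{\mathcal T}(g)}$. By (F1),
$$\beta w(\mathcal T)\le\Psi(\mathcal T)\le\beta w(\mathcal T)+\beta^2/2.\tag{A.1}$$

### A.1 One round of selection

**Lemma A.1.** *Let $n\ge4d$ and $\beta\ge\sqrt d$. Let $\Pi$ be an orthogonal projection of rank $k\ge n-d$, let $W$ be an $n\times d$ Haar frame in its range, and put $H=\sqrt k\,W'$. Let $\mathcal T$ be a finite subset of the unit ball with width $w>0$, and let $\|c\|=w\sin\varphi$ with $0\le\varphi\le\pi/2$. Let $K\subset\mathbb R^d$ be closed, convex and symmetric, with nonempty interior.*

*Using extra randomness, one can choose a nonempty $\mathcal T^+\subseteq\mathcal T$, a vector $z$ and a number $\xi\ge\|z\|^2$ such that*
$$H\mathcal T^+\subseteq c+z+4K,\qquad \Psi(\mathcal T^+)\ge\Psi(\mathcal T)-\beta w(1-\cos\varphi)-\xi,$$
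*and, for an absolute constant $C_0\ge1$,*
$$\log Ee^{\xi/C_0}\le I:=1+\log\frac1{\gamma(K)}+\beta^2\sin^2\varphi .$$

**Proof.** Call a nonnegative random variable $\eta$ *controlled* if $Ee^{\eta/C}\le e^{CI}$ for an absolute constant $C$. By Hölder's inequality, a sum of boundedly many controlled variables is controlled. By Jensen's inequality, it suffices to find a controlled $\xi$.

*Step 1: cells.* Choose $z_1,z_2,\dots$ successively, each of least norm outside the earlier sets $z_i+2\operatorname{int}K$. The sets $z_i+\operatorname{int}K$ are disjoint, and symmetry gives $\gamma(z+K)\ge e^{-\|z\|^2/2}\gamma(K)$. Hence
$$\sum_ie^{-\|z_i\|^2/2}\le1/\gamma(K).\tag{A.2}$$
Every point lies in some $z_i+2K$ with $\|z_i\|$ at most its own norm. Apply this to the difference between $y$ and its nearest point in $2K$. We obtain a map $y\mapsto z(y)\in\{z_i\}$ with
$$y\in z(y)+4K,\qquad\|z(y)\|\le\operatorname{dist}(y,2K).$$
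Put $\mathcal T_z=\{v\in\mathcal T:z(Hv-c)=z\}$.

*Step 2: a random choice of cell.* Write $c=\|c\|u$ with $\|u\|=1$. Under a measure $P_0$, let $W$, $\chi\sim\chi_k$ and $g_0\sim N(0,I_n)$ be independent. Then $g=\chi Wu\sim N(0,\Pi)$. The vectors
$$h=(I_n-\Pi)g_0+\cos\varphi\,\Pi g_0+\sin\varphi\,g,\qquad h^\perp=-\sin\varphi\,\Pi g_0+\cos\varphi\,g$$
are independent, with laws $N(0,I_n)$ and $N(0,\Pi)$. Let $v^*$ maximize $\langle h,v\rangle$ over $\mathcal T$, and let $m$ be the maximum. Define
$$dP_1=e^{\beta m-\Psi(\mathcal T)}dP_0,\qquad J=E_0[e^{\beta m-\Psi(\mathcal T)}\mid W,\chi],\qquad dP_2=J^{-1}dP_1 .$$
Under $P_2$, the pair $(W,\chi)$ has its original law. We make the choice under $P_2$, taking $z=z^*:=z(Hv^*-c)$ and $\mathcal T^+=\mathcal T_{z^*}$. The required inclusion then holds.

The variable $\log J$ is a $\beta\sin\varphi$-Lipschitz function of $g$, and $E_0J=1$. Applying (F1) with $t=1$ and $t=-1$ gives $E_0J^{-1}\le e^{\beta^2\sin^2\varphi}$. So $(-\log J)_+$ is controlled under $P_2$. Moreover, Cauchy–Schwarz gives
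$$E_2\eta\le(E_0J^{-1})^{1/2}(E_1\eta^2)^{1/2}.$$
Every variable controlled under $P_1$ is therefore controlled under $P_2$.

*Step 3: three error terms.* Put
$$N=\langle h^\perp,v^*\rangle,\qquad \eta_0=|m-w|+\|(I_n-\Pi)h\|,\qquad \zeta=(I_d-uu')Hv^*.$$
We show that $N^2$, $\eta_0^2\sin^2\varphi$ and $\operatorname{dist}(\zeta,2K)^2$ are controlled under $P_1$.

Given $h$, the variable $N$ is centered normal with variance at most one. This settles the first term.

For the second, (F1) and the moment generating function of $\chi^2_d$ give $E_0e^{\eta_0^2/C}\le e^d$. Also $E_0(dP_1/dP_0)^2\le e^{2\beta^2}$ by (F1). Since $d\le\beta^2$, Cauchy–Schwarz gives $E_1e^{\eta_0^2/C}\le e^{\beta^2}$ after enlarging $C$. Jensen's inequality then gives $E_1e^{\eta_0^2\sin^2\varphi/C}\le e^{\beta^2\sin^2\varphi}$.

For the third, condition on $(g_0,g)$, which fixes $v^*$ and $Wu$. Then $\zeta$ has the law of $t$ times the first $d-1$ coordinates of a uniform unit vector in $\mathbb R^{k-1}$, placed in $u^\perp$, for some $0\le t\le\sqrt k\le2E\chi_{k-1}$. By Jensen's inequality, $\zeta$ is dominated in convex order by $2g_d$, where $g_d\sim N(0,I_d)$. Hence (F2) gives
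$$E_1e^{\operatorname{dist}(\zeta,2K)^2/16}\le Ee^{\operatorname{dist}(g_d,K)^2/4}\le1/\gamma(K).$$

From now on we work under $P_2$. There $(\chi-\sqrt k)^2$ is also controlled, by (F1).

*Step 4: position of the cell.* Let $m_\Pi=\langle\Pi h,v^*\rangle$, so that $|m_\Pi-w|\le\eta_0$. Inverting the rotation in Step 2 gives
$$\langle g,v^*\rangle=m_\Pi\sin\varphi+N\cos\varphi,\qquad \langle g_0,v^*\rangle=m-(1-\cos\varphi)m_\Pi-N\sin\varphi.\tag{A.3}$$
Since $|\langle Hv^*,u\rangle-\langle g,v^*\rangle|\le|\chi-\sqrt k|$, we get
$$\|z^*\|\le|\chi-\sqrt k|+\eta_0\sin\varphi+|N|+\operatorname{dist}(\zeta,2K).$$
Thus $\|z^*\|^2$ is controlled.

*Step 5: size of the cell.* By (A.3) and $1-\cos\varphi\le\sin^2\varphi$,
$$\beta\langle g_0,v^*\rangle\ge\beta m-\beta w(1-\cos\varphi)-\eta_1,$$
where $\eta_1=\beta^2\sin^2\varphi+\eta_0^2\sin^2\varphi+N^2$ is controlled. Put
$$\pi_z=E_2[e^{-\eta_1}\mathbf 1\{z^*=z\}\mid W,\chi].$$
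The set $\mathcal T_z$ depends only on $W$, and $m_{\mathcal T_z}(g_0)\ge\langle g_0,v^*\rangle$ on $\{z^*=z\}$. Integrating over $g_0$ under $P_0$ gives, for every nonempty cell,
$$\Psi(\mathcal T_z)\ge\Psi(\mathcal T)-\beta w(1-\cos\varphi)+\log J+\log\pi_z.$$
By (A.2),
$$E_2\big[e^{-\eta_1-\|z^*\|^2/2}/\pi_{z^*}\,\big|\,W,\chi\big]=\sum_{z:\pi_z>0}e^{-\|z\|^2/2}\le1/\gamma(K).$$
So $\eta_2=(-\log\pi_{z^*}-\eta_1-\|z^*\|^2/2)_+$ is controlled. Take $\xi=\|z^*\|^2+\eta_1+\eta_2+(-\log J)_+$. ∎

### A.2 Proof of Proposition A.1

Let $B$ be a large absolute constant. Put
$$w=w(\mathcal T),\qquad\beta=B(\sqrt d+x),\qquad L=\lceil\beta^2\rceil,\qquad\varepsilon=\sqrt{\beta/w}.$$
With $C=B(B+1)$, the hypothesis reads $\|c\|\le w-(B+1)\beta$. It implies $\varepsilon<1$. It also implies $n\ge4d$, because $w\le\sqrt n$.

*Decomposition of the frame.* For $1\le i\le L$, put $\lambda_i=\varepsilon2^{-i}$ and $\omega_i=\lambda_i\sqrt{1-d/n}$. Put $\lambda_0=\omega_0=(1-\sum_{i\ge1}\omega_i^2)^{1/2}$, so that $1/\lambda_0\le1+\varepsilon^2$.

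Let $W_0$ be a Haar frame. Given the past, let $W_i$ be a Haar frame orthogonal to the columns of $\sum_{l<i}\omega_lW_l$. By induction, each partial sum has orthogonal columns of equal length. The full sum is a frame with a rotation invariant law, so we may take it to be $U$. Thus
$$\sqrt n\,U'=\sum_{i=0}^L\lambda_iH_i,\qquad H_0=\sqrt n\,W_0',\quad H_i=\sqrt{n-d}\,W_i'\quad(i\ge1).$$

*The rounds.* Let $K=\{y:|\langle\ell_j,y\rangle|\le1\text{ for all }j\}$ and $K_i=2^{i/2}K/32$. By (F3) and the normal tail bound, $\sum_i\log(1/\gamma(K_i))$ is at most an absolute multiple of $d$. It is therefore at most $\beta^2$ for large $B$.

Start with $\mathcal T_0=\mathcal T$ and $c_0=c/\lambda_0$. Round $i$ is performed if all earlier rounds were performed and $\|c_i\|<w_i:=w(\mathcal T_i)$. It applies Lemma A.1, conditionally on the past, to $(H_i,\mathcal T_i,c_i,K_i)$, with angle $\varphi_i$. It returns $\mathcal T_{i+1}$, $z_i$ and $\xi_i$. For $i<L$, set $c_{i+1}=-\lambda_iz_i/\lambda_{i+1}$.

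We have $\sum_i4\lambda_iK_i\subseteq K/2$. If all rounds are performed, the targets telescope, and
$$\sqrt n\,U'v\in c+\lambda_Lz_L+K/2\qquad\text{for all }v\in\mathcal T_{L+1}.\tag{A.4}$$

*Total cost.* Let $I_l$ be the value of $I$ in round $l$. The process $\exp\sum_{l\le i}(\xi_l/C_0-I_l)$, stopped when the rounds stop, is a nonnegative supermartingale. By the maximal inequality, it never exceeds $e^{\beta^2}$, except with probability at most $e^{-\beta^2}\le e^{-x^2}$. We work on the event that it stays below this level.

For $l\ge2$ we have $\|c_l\|^2=4\|z_{l-1}\|^2\le4\xi_{l-1}$. Use also $L+1\le3\beta^2$, and $\sin^2\varphi_l\le1$ for $l=0,1$. After every performed round we then have
$$\Xi_i:=\sum_{l\le i}\xi_l\le7C_0\beta^2+4C_0\beta^2\sum_{l=2}^i\frac{\xi_{l-1}}{w_l^2}.$$
Put $C_1=14C_0$. Absorbing the last sum into the left side shows that
$$w_l\ge3\sqrt{C_1}\,\beta\ \text{ for }2\le l\le i\quad\Longrightarrow\quad\Xi_i\le C_1\beta^2.\tag{A.5}$$

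*The first two rounds.* For $i=0,1$, the premise of (A.5) is empty. If such a round is performed, Lemma A.1 and (A.1) give $w_{i+1}\ge w_i\cos\varphi_i-2C_1\beta$.

Since $\|c_0\|\le\|c\|+\beta\le w-B\beta$, round 0 is performed, and
$$w_1\ge\sqrt{B\beta w}-2C_1\beta,\qquad\|c_1\|\le2\|z_0\|/\varepsilon\le2\sqrt{C_1\beta w}.$$
Take $\sqrt B\ge15C_1$. Then round 1 is performed, and
$$w_2\ge w_1-\|c_1\|-2C_1\beta\ge(\sqrt B-6C_1)\beta\ge3\sqrt{C_1}\,\beta.$$

*The remaining rounds.* Let $i\ge2$. Suppose that the earlier rounds were performed and that the premise of (A.5) holds for $i$. Then $\|c_i\|\le2\sqrt{C_1}\beta<w_i$, so round $i$ is performed and $\Xi_i\le C_1\beta^2$. For $2\le l\le i$,
$$\beta w_l(1-\cos\varphi_l)\le\beta\|c_l\|^2/w_l\le4\xi_{l-1}.$$
Summing the losses in Lemma A.1 gives $\Psi(\mathcal T_{i+1})\ge\Psi(\mathcal T_2)-5\Xi_i$. By (A.1),
$$w_{i+1}\ge w_2-6C_1\beta\ge(\sqrt B-12C_1)\beta\ge3\sqrt{C_1}\,\beta.$$
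By induction, all rounds are performed. Finally, $\lambda_L\|z_L\|\le2^{-L}\sqrt{C_1}\beta\le1/2$ for large $B$, so (A.4) gives $\sqrt n\,U'v\in c+K$.

For the Gaussian statement, embed $\mathcal T$ in $\mathbb R^N$ and let $N\to\infty$. The restriction of $\sqrt N\,U'$ to $\mathbb R^n$ converges in law to $G$. The event in question is closed, so the bound passes to the limit. ∎

## B Proofs of the main results

### B.1 Proof of Theorem 2.1

We have $\|M_Xv\|^2=1-\|a\|^2$. The Frisch–Waugh–Lovell theorem gives
$$\hat\alpha_V=\frac{\|\hat e\|\,b}{1-\|a\|^2},\qquad Q\hat\alpha=Q\hat\beta+a\hat\alpha_V,\qquad\|\hat e_V\|^2=\frac{\|\hat e\|^2\omega}{1-\|a\|^2}.$$
Also $(X'M_vX)^{-1}=Q^{-1}\{I_q+aa'/(1-\|a\|^2)\}Q^{-1}$. These identities give the formulas in (i). The bounds on $f_j^2$ follow from $\omega\le1-\|a\|^2\le1$.

For (ii), put $y=1-\|a\|^2$, so that $b^2=y-\omega$. Then
$$\|\delta\|^2=-1+\frac{1+\omega}{y}-\frac{\omega}{y^2}\le\frac{(1-\omega)^2}{4\omega}=F(R(v))^2.$$
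Equality holds at $y=2\omega/(1+\omega)$, where $|b|=b_{R(v)}$. Start from equality at $R(v)=\rho$, with $a$ in any direction. Keeping $b=b_\rho$ and shrinking $a$ to zero produces every shorter shift in that direction. Each such pair $(b,a)$ comes from a unit vector $v$, because $n\ge q+2$.

For $\tau=0$, the vector $v$ delivers $s$ exactly when $b\ne0$ and $\theta+\delta\in\operatorname{int}\mathcal C_s$. This interior is dense in $\mathcal C_s$, so (iii) follows from (ii). ∎

### B.2 Proof of Theorem 3.1

Multiply the rotation invariant matrix in Assumption 1 by an independent Haar orthogonal matrix. This preserves the joint law and both Gram matrices. We may therefore treat $U$ as a Haar frame and $\mathcal T=\{\pm V_k/\|V_k\|\}$ as fixed. Neither the sign nor the scale of $V$ affects whether it delivers $s$. Since $w(\mathcal T)=\bar R\,E\chi_n$,
$$\sqrt n\bar R-1\le w(\mathcal T)\le\sqrt n\bar R.$$

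Put $d=q+1$, $\varepsilon=\sqrt{q/n}$ and $r=\tau/\sqrt\nu$. Both claims are vacuous when $\Delta>1$. We may thus assume that $(\sqrt q+x)/\sqrt n$ is smaller than any given constant depending on $A$. In particular, $\nu\ge n/4$ and $r\le2A/\sqrt n$. The eigenvalues of $\Gamma$ lie in $[1/A,A]$, so
$$A^{-1}\|y\|^2\le\sum_j\langle\ell_j,y\rangle^2\le A\|y\|^2.\tag{B.1}$$

**Part (ii).** Write $U'=(GG')^{-1/2}G$ and $t=\sqrt d+\sqrt2x$. By (F1), (F4) and (F5), with probability at least $1-2e^{-x^2}$,
$$\max_{v\in\mathcal T}R(v)\le\frac{w(\mathcal T)+t}{\sqrt n-t}\le\bar R+\frac{4t}{\sqrt n}.\tag{B.2}$$
Suppose $v$ delivers $s$, and write $R=R(v)$. Theorem 2.1 gives
$$s_j\langle\ell_j,\theta+\delta\rangle>r\sqrt{1-R^2}\ge r-rR^2.$$
By (B.1), a further shift of length at most $\sqrt{Aq}\,rR^2$ reaches $\mathcal C_s$. Hence
$$F(R_s)=D_s\le F(R)(1+2\sqrt{Aq}\,r).$$
Since $F(\rho)/\rho^2$ is increasing, $R_s\le R(1+\sqrt{Aq}\,r)\le R+2A^{3/2}\varepsilon$. Together with (B.2), this proves (ii).

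**Part (i).** We find a box in which every point delivers $s$. By changing the signs of columns of $X$, we may take $s=(1,\dots,1)$.

Put $\kappa=(1-F^{-1}(A))/4$ and $\rho=R_s+B\varepsilon$, where $B\ge2\sqrt A$ is chosen below. We may assume $B\varepsilon\le\kappa$. The constants $c,C_1,C_2,\dots$ in this part depend only on $A$, and not on $B$ or on the constant $B_1$ introduced next.

Let $\theta+\delta^*$ be the point of $\mathcal C_s$ nearest to $\theta$. Define a margin vector $y$ by
$$\langle\ell_j,y\rangle=B_1h_j,\qquad h_j=\frac\rho{\sqrt n}+\frac\varepsilon\rho|\langle\ell_j,\delta^*\rangle|.$$
The norm $\|\delta^*\|=F(R_s)$ is at most a constant times $\rho^2$. So (B.1) gives $\|y\|\le C_1B_1\rho\varepsilon$. On the other hand,
$$F(\rho)-F(R_s)\ge(\rho^2-R_s^2)/2\ge B\rho\varepsilon/2.$$
If $B\ge2C_1B_1$, the shift $\delta^\circ=\delta^*+y$ has length at most $F(\rho)$. By Theorem 2.1(ii), it is produced by a point $(b^\circ,a^\circ)$ of norm at most $\rho$, with $b^\circ=b_\rho\ge c\rho$.

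Consider any $(b,a)$ in the box
$$|b-b^\circ|\le n^{-1/2},\qquad|\langle\ell_j,a-a^\circ\rangle|\le n^{-1/2}\quad\text{for all }j.\tag{B.3}$$
By (B.1), it lies within $2\sqrt A\,\varepsilon$ of $(b^\circ,a^\circ)$. Its norm is therefore at most $\min(2\rho,1-2\kappa)$.

The function $\psi=b/(1-\|a\|^2)$ is Lipschitz on the ball of radius $1-2\kappa$. Its value $\psi^\circ$ at the center of the box is at least $c\rho$. Hence, for large $B$,
$$|\psi|\le C_2\rho,\qquad|\psi/\psi^\circ-1|\le C_2\varepsilon/\rho\le C_2/B\le1/2.$$
From $\delta=(\psi/\psi^\circ)\delta^\circ+\psi(a-a^\circ)$ we obtain
$$\langle\ell_j,\theta+\delta\rangle\ge r+(B_1/2-C_2)h_j.$$
Also $rf_j\le r/\sqrt\omega\le r+C_3\rho/\sqrt n\le r+C_3h_j$. Choose $B_1>2(C_2+C_3)$, and then choose $B$ large. We get $T_j>\tau$ for every $j$, and
$$T_V\ge\sqrt\nu\,(c\rho-n^{-1/2})\ge(cB-1)/2>\tau.$$
Thus every point of (B.3) delivers $s$.

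Apply Proposition A.1 with center $\sqrt n\,(b^\circ,a^\circ)$, unit vectors $(1,0)$ and $(0,\ell_j)$, and $x+\sqrt q$ in place of $x$. The center has norm at most $\sqrt nR_s+B\sqrt q$. So the hypothesis holds when $\bar R\ge R_s+\Delta$ and $C$ is large. The box is then missed with probability at most $2^{-q}e^{-x^2}$. A union bound over the patterns proves (i). ∎

### B.3 Proofs of Proposition 3.1 and Corollary 3.1.1

Let $\hat R=\max_k|\langle u,V_k\rangle|/\|V_k\|$, with $u$ uniform and independent of the pool. Zhang (2017, Theorems II.1 and II.3) proves that, as $p\to\infty$ and uniformly in $n$,
$$\hat R^2\le(1+o_P(1))\,(1-p^{-2/(n-1)})\tag{B.4}$$
for every pool. Equality holds, up to the factor $1+o_P(1)$, for independent uniform directions. Concentration on the sphere gives $\hat R-\bar R=O_P(n^{-1/2})$. Hence both statements hold for $\bar R$ when $n,p\to\infty$.

**Proof of Proposition 3.1.** Here $\theta=0$, and $V$ delivers $s$ exactly when $s_jba_j>0$ for all $j$.

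For the first pool, take $\lfloor2^{0.9q}\rfloor$ independent standard Gaussian columns. Each delivers $s$ with probability $2^{-q}$, so the pool does so with probability at most $2^{-0.1q}$. By concavity, $1-2^{-1.8y}\ge0.92y$ for $0\le y\le1/2$. The equality case of (B.4) now gives the lower bound on $\bar R$.

For the second pool, let $k=\lceil0.6q\rceil$ and let $W$ be an $n\times k$ standard Gaussian matrix. Take the columns $W\xi$, with $\xi$ in a finite subset of the unit sphere of $\mathbb R^k$. They lie in a $k$-dimensional subspace, so $\bar R\le\sqrt{k/n}$.

The matrix $U'W$ is standard Gaussian. By Wendel (1962), $q+1$ independent standard Gaussian vectors in $\mathbb R^k$ lie in a common open half-space through the origin with probability $2^{-q}\sum_{i<k}\binom qi$, which tends to one. Apply this to the rows of $U'W$, multiplied by the signs $(1,s)$. With probability tending to one, a nonempty open set of $\xi$ satisfies $b>0$ and $s_ja_j>0$ for all $j$. A sufficiently fine deterministic finite subset of the sphere meets this set with probability tending to one. ∎

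**Proof of Corollary 3.1.1.** We have $H_s\to\infty$ and $R_s\gg\sqrt{q/n}$. We can therefore let $x\to\infty$ while $\Delta=o(R_s)$. Recall that $R_s^2=1-e^{-2H_s/n}$ and that $H_s/n$ is bounded.

In (i), the law of each direction is a mixture that gives weight $c_0$ to the uniform law. With probability tending to one, at least $p'=\lceil e^{(1+\epsilon/2)H_s}\rceil$ columns come from that component. Given the mixture labels, the first $p'$ of these have independent uniform directions. For this subpool, the equality case of (B.4) gives $\bar R\ge(1+c)R_s$ with probability tending to one, for some $c>0$. Apply Theorem 3.1(i).

In (ii), duplicate columns until $p=\lfloor e^{(1-\epsilon)H_s}\rfloor$. Then (B.4) gives $\bar R\le(1-c)R_s$ with probability tending to one. Apply Theorem 3.1(ii). ∎

### B.4 Proof of Theorem 3.2

Given $(X,Y)$, the matrix $-Q^{-1}X'\mathcal E$ has independent $N(0,\Sigma)$ rows and is independent of $M_X\mathcal E$. Write it as $G\Sigma^{1/2}$, and put $v_S=\Sigma^{1/2}g_S$. The normal equations give
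$$Q\hat\alpha_S/\|\hat e\|=o_S+Gv_S.$$
Under the conditioning, $o_S$ and $v_S$ are fixed, and $\|v_S\|\le\sigma$.

If $\operatorname{sgn}\hat\alpha_S=s$, then $\|Gv_S\|\ge\operatorname{dist}(o_S,\mathcal C_s)$. By (F5) and (F1), except with probability $2^{-q}e^{-x^2}$,
$$\max_S\{\|Gv_S\|-\operatorname{dist}(o_S,\mathcal C_s)\}\le\Lambda_s+\sigma\sqrt q+\sqrt2\,\sigma(x+\sqrt q).$$
A union bound over $s$ proves (ii).

For (i), cover the ball of radius $M$ about $\theta$ by $N\le(1+2M/\sigma)^q$ balls of radius $\sigma$. Partition $\mathcal S$ into at most $N$ classes according to the location of $o_S$. By (F1), the expected maximum over all classes exceeds the largest expected maximum within a class by at most $\sigma\sqrt{2\log N}$. Hence there is a class $\mathcal S'$ such that, for any one of its points $o=o_S$,
$$w(\{v_S:S\in\mathcal S'\})\ge\Lambda_s+\operatorname{dist}(o,\mathcal C_s)-\sigma\sqrt{2\log N}-2\sigma.$$
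By (B.1), there is a vector $c$ with
$$s_j\langle\ell_j,o+c\rangle\ge4\sigma\ \text{ for all }j,\qquad\|c\|\le\operatorname{dist}(o,\mathcal C_s)+4\sigma\sqrt{Aq}.$$
Apply the Gaussian form of Proposition A.1 to $\{v_S/\sigma:S\in\mathcal S'\}$ and $c/\sigma$, with $x+\sqrt q$ in place of $x$. Except with probability $2^{-q}e^{-x^2}$, some $S\in\mathcal S'$ has $|\langle\ell_j,Gv_S-c\rangle|\le\sigma$ for all $j$. Since $\|o_S-o\|\le2\sigma$, it follows that $s_j\langle\ell_j,o_S+Gv_S\rangle\ge\sigma>0$. A union bound over $s$ proves (i). ∎

### B.5 Proof of Proposition 5.1

Put $y=(y_0,y_1)=(b,a)/\sqrt\omega$, so that $\delta=y_0y_1/(1+y_0^2)$ and $T_V=\sqrt\nu\,y_0$. Let $e$ be the unit vector from $\theta$ toward its nearest point in $\mathcal C_s$. If $V$ delivers $s$, convexity gives $\langle e,\delta\rangle\ge D_s$, that is,
$$y_0\langle e,y_1\rangle-D_sy_0^2\ge D_s.$$
This quadratic form has exactly one positive eigenvalue, $(\sqrt{1+D_s^2}-D_s)/2$. Let $u^*$ be a unit eigenvector for it. (For $q=1$, it corresponds to the bisector used by Knaeble and Dutter.) Then
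$$\langle u^*,y\rangle^2\ge\frac{2D_s}{\sqrt{1+D_s^2}-D_s}=\frac{R_s^2}{1-R_s^2}.$$

As in Section B.2, we may treat $U$ as a Haar frame. Its law is invariant under rotations of $\mathbb R^{q+1}$, and these preserve $\omega$. So the variables $\sqrt\nu\,\langle u^*,y\rangle$, taken over the pool, have the same joint law as the $T_{V_k}$. This proves the first inequality. Each $T_{V_k}$ has the $t_\nu$ distribution, so a union bound proves the second. ∎
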